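\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{main-theorem}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{corollary}{Corollary}
\newtheorem*{problem}{Problem}

\newcommand{\Lg}{\mathsf{L}}
\newcommand{\Mon}{\mathbb{M}}
\newcommand{\Sem}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\so}{\mathsf{o}}
\newcommand{\sff}{\mathsf{f}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\sh}{\mathsf{h}}

\title{The Exact Height of the $\mu$-calculus' Alternation Hierarchy\\ over Grammar Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A grammar logic is a normal modal logic over a finite signature axiomatized by formulas $\Diamond_uP\to\Diamond_vP$, where $u$ and $v$ are words over the signature and $v$ is not empty.
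Fusions of $\mathsf{K}$, $\mathsf{K4}$ and $\mathsf{S4}$ are examples, as are their extensions by inclusion and commutation axioms.
We determine how much fixed-point alternation the $\mu$-calculus needs over the Kripke frames of each such logic.
Call a word $aw$, with $a$ a letter and $w$ non-empty, a shortcut if the logic proves $\Diamond_a\Diamond_wP\to\Diamond_aP$.
If some infinite word contains no shortcut, then the alternation hierarchy is strict.
Otherwise it collapses, and the exact alternation depth is the length of a longest chain of a certain kind among the idempotents of a finite semigroup attached to the logic.
For example, over frames with $n$ transitive relations $R_1\subseteq\dots\subseteq R_n$, alternation depth $n$ is both sufficient and necessary.
\end{abstract}

\section{Introduction}
The alternation depth of a $\mu$-formula counts the alternations between its mutually dependent least and greatest fixed-point operators.
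Over arbitrary frames, every additional alternation adds expressive power, as proved by Bradfield~\cite{bradfield}; see also Arnold~\cite{arnold}.
Frame conditions can change this.
Over transitive frames alternation depth $1$ suffices, and over $\mathsf{S5}$ frames no fixed-point operators are needed~\cite{af,dl-trans}.
Further collapses are known for structures with restricted connectivity~\cite{dl-scc,gkl}.
In all of these results, the collapse goes down to the second level of the hierarchy or below.

Pacheco~\cite{pacheco} showed that strictness returns when we combine independent modalities: it holds over non-trivial fusions, such as $\mathsf{S4}\otimes\mathsf{S4}$.
He contrasted this with two logics whose modalities interact and where fixed-point operators can be eliminated, and asked when such a collapse happens over multimodal frames.
This leads to a more general question.
Given the axioms relating the modalities, how much alternation is needed?

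We answer this question for the grammar logics of Fari\~nas del Cerro and Penttonen~\cite{fp}; see also~\cite{demri}.
Fix a finite non-empty signature $\Lambda$.
For a word $u=a_1\cdots a_k$ over $\Lambda$, let $\Diamond_u$ abbreviate $\Diamond_{a_1}\cdots\Diamond_{a_k}$.
A \emph{grammar logic} $\Lg$ is a normal modal logic axiomatized by any set of formulas $\Diamond_uP\to\Diamond_vP$ with $v$ non-empty.
Such axioms express reflexivity, transitivity, density, inclusion and commutation.
They do not include symmetry or Euclideanness.

We read each axiom as a rule rewriting $u$ to $v$, and write $\Rightarrow$ for rewriting in zero or more steps.
A \emph{shortcut} is a word $aw$ such that $a\in\Lambda$, $w$ is non-empty, and $aw\Rightarrow a$.
Define
\[
  u\preceq v \quad\text{iff}\quad svt\Rightarrow a \text{ implies } sut\Rightarrow a, \text{ for all } s,t\in\Lambda^* \text{ and } a\in\Lambda .
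\]
Identifying words which are equivalent under $\preceq$ turns the non-empty words into an ordered semigroup $\Sem$.
A \emph{nest} of length $n$ is a sequence $e_1,\dots,e_n$ of idempotents of $\Sem$ such that
\[
  e_{i+1}=e_ie_{i+1}e_i \quad\text{and}\quad e_{i+1}\not\preceq e_i \qquad\text{for all } i<n .
\]

\begin{main-theorem}
Let $\Lg$ be a grammar logic over a finite signature $\Lambda$.
\begin{enumerate}
  \item If some infinite word over $\Lambda$ has no shortcut as a factor, then the alternation hierarchy is strict over the frames of $\Lg$.
\end{enumerate}
Otherwise, $\Sem$ is finite and there is a greatest length $d\geq1$ of a nest. In this case:
\begin{enumerate}
  \item[2.] every $\mu$-formula is equivalent over the frames of $\Lg$ to one of alternation depth at most $d$;
  \item[3.] for $1\leq n\leq d$, some $\Sigma^\mu_n$-formula is not equivalent to any $\Pi^\mu_n$-formula, even over the finite frames of $\Lg$. In particular, $d$ cannot be replaced by $d-1$ in Item 2.
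\end{enumerate}
\end{main-theorem}

So the $\mu$-calculus never collapses to modal logic over a grammar logic.
On the other hand, every positive depth occurs, and it does so for very simple logics.

\begin{corollary}
Let $\Lambda$ be a finite non-empty partial order.
Take the fusion of one copy of $\mathsf{K4}$ or $\mathsf{S4}$ for each $a\in\Lambda$, and add $\Diamond_aP\to\Diamond_bP$ for all $a\leq b$.
If $\Lambda$ is not linear, then the alternation hierarchy is strict over the frames of this logic.
If $\Lambda$ is linear, then the least alternation depth which suffices for all $\mu$-formulas is $|\Lambda|$.
\end{corollary}

The three items need different methods.
For Item 1 we use the diagonal argument of Arnold~\cite{arnold}, which is also behind~\cite{lenzi,pacheco}.
For Item 2 we show that the winner of an evaluation game never needs certain cycles, since a shortcut would have let them move further in the first place.
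This extends the elimination of fixed-point operators over one transitive relation by Alberucci and Facchini~\cite{af}.
The finiteness of $\Sem$ is essentially due to Bucher, Ehrenfeucht and Haussler~\cite{beh}, who used unavoidable sets of words to characterize the context-free derivation relations that are well-quasi-orders.

Item 3 is the main difficulty.
The diagonal argument encodes arbitrary parity games in a frame, and this would contradict Item 2.
We instead build pairs of finite models by recursion along a nest, and turn one into the other by closing a loop between two vertices of the same type.
This step descends from the pumping arguments of Rabin~\cite{rabin70} and Niwi\'nski~\cite{niwinski} for nondeterministic tree automata.
Here it has to work for alternating automata, whose moves follow paths of unbounded length.

\paragraph{Outline}
Section~\ref{sec:prelim} fixes notation and states the standard results we use.
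Section~\ref{sec:frames} turns labelled graphs into frames of a given grammar logic.
Items 1 and 2 are proved in Sections~\ref{sec:strict} and~\ref{sec:collapse}.
Section~\ref{sec:gadgets} defines the models and formulas for Item 3, and Section~\ref{sec:finish} completes its proof.
Section~\ref{sec:cases} computes examples, including the Corollary.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{The $\mu$-calculus}
Formulas are built from literals and variables using $\land$, $\lor$, $\Box_a$, $\Diamond_a$, $\mu X$ and $\nu X$, with $a\in\Lambda$.
They have their usual semantics over models $\langle W,\{R_a\}_{a\in\Lambda},V\rangle$.
We write $\neg\varphi$ for the negation normal form of the negation of $\varphi$, and treat $\to$ as an abbreviation.
For $u=a_1\cdots a_k$, we put $\Box_u=\Box_{a_1}\cdots\Box_{a_k}$ and let $R_u$ be the composition of $R_{a_1},\dots,R_{a_k}$.
For the empty word $\varepsilon$, the relation $R_\varepsilon$ is the identity.
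Two formulas are \emph{equivalent over} a class of frames if they hold at the same worlds in every model on a frame of the class.

\paragraph{Alternation hierarchy}
We use the hierarchy of Niwi\'nski~\cite{niwinski}.
The formulas without fixed-point operators form $\Sigma^\mu_0=\Pi^\mu_0$.
We obtain $\Sigma^\mu_{n+1}$ by closing $\Sigma^\mu_n\cup\Pi^\mu_n$ under $\land$, $\lor$, the modalities, $\mu$, and capture-free substitution.
The class $\Pi^\mu_{n+1}$ uses $\nu$ instead of $\mu$.
The \emph{alternation depth} of $\varphi$ is the least $n$ with $\varphi\in\Sigma^\mu_{n+1}\cap\Pi^\mu_{n+1}$.
The hierarchy is \emph{strict} over a class of frames if, for each $n$, some formula of $\Sigma^\mu_{n+1}\cup\Pi^\mu_{n+1}$ has no equivalent in $\Sigma^\mu_n\cup\Pi^\mu_n$ over that class.

\paragraph{Grammar logics}
Fix a grammar logic $\Lg$.
The relation $\Rightarrow$ is the least preorder on $\Lambda^*$ which is compatible with concatenation and has $u\Rightarrow v$ for each axiom $\Diamond_uP\to\Diamond_vP$.
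When $u\Rightarrow v$, we say $u$ \emph{reduces} to $v$.
The frames of $\Lg$ are those with $R_u\subseteq R_v$ for each axiom, and so for all $u\Rightarrow v$.

The preorder $\preceq$ is also compatible with concatenation, and $u\Rightarrow v$ implies $u\preceq v$.
For a letter $a$, we have $u\preceq a$ iff $u\Rightarrow a$.
Let $[u]$ be the equivalence class of $u$ under $\preceq$.
The classes form a countable ordered monoid $\Mon$ with unit $1=[\varepsilon]$, and $\Sem=\{[u]\mid u\neq\varepsilon\}$.

\begin{lemma}
\label{lem:nest}
If $e_1,\dots,e_n$ is a nest and $i<j$, then $e_ie_j=e_je_i=e_j$ and $e_j\not\preceq e_i$.
\end{lemma}
\begin{proof}
The equalities follow by induction on $j$ from $e_j=e_{j-1}e_je_{j-1}$.
If $e_j\preceq e_i$, then $e_j=e_{j-1}e_je_{j-1}\preceq e_{j-1}e_ie_{j-1}=e_{j-1}$, contrary to the definition of a nest.
\end{proof}

\paragraph{Parity games}
The players are $\exists$ and $\forall$.
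A player who cannot move loses.
The priority function $\Omega$ has finite range, and $\exists$ wins an infinite play iff the largest priority seen infinitely often is even.
Every position is winning for one of the players, and each player has one positional strategy which wins from all of their winning positions~\cite{ej}.

We also use \emph{signatures}~\cite{ej,walukiewicz}.
Suppose all priorities are at most $D$.
Order tuples $(\alpha_D,\dots,\alpha_0)$ of ordinals lexicographically, and let $\leq_k$ compare only the components of index at least $k$.
There is an assignment $\mathrm{sg}$ of such tuples to the winning positions of $\exists$ with the following property.
Call a move from a winning position $p$ to $p'$ \emph{progressive} if $p'$ is winning for $\exists$ and $\mathrm{sg}(p')\leq_{\Omega(p)}\mathrm{sg}(p)$, strictly so when $\Omega(p)$ is odd.
Then, in the winning region of $\exists$, each position of $\exists$ has a progressive move and all moves of $\forall$ are progressive.
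Any infinite play made of progressive moves is won by $\exists$.
The dual statement holds for $\forall$.

\paragraph{Automata}
An \emph{automaton} is a finite directed graph of states, with an initial state and a priority for each state.
A state is labelled by a literal and has no successors, or by $\lor$ or $\land$ and has any number of successors, or by $\Diamond_a$ or $\Box_a$ and has one successor.
States of the last kind are \emph{modal}, with \emph{letter} $a$.
The evaluation game on a model has positions $(q,w)$, with $q$ a state and $w$ a world.
Player $\exists$ owns the disjunctions, the diamonds and the false literals, and $\forall$ owns the other positions.
A move goes to a successor of $q$.
It replaces $w$ by an $R_a$-successor if $q$ is modal with letter $a$, and keeps $w$ otherwise.
The automaton holds at $w$ if $\exists$ wins from the initial state at $w$.

We use the following standard translations~\cite{an,wilke,kmv}, where $n\geq1$.
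\begin{itemize}
  \item[(A1)] Each $\Sigma^\mu_n$-formula is equivalent to an automaton whose priorities lie in an interval of $n$ integers with odd maximum. The same holds for $\Pi^\mu_n$ with an even maximum.
  \item[(A2)] Each formula is equivalent to a \emph{guarded} automaton, one in which every cycle contains a modal state.
  \item[(A3)] If the priorities in each strongly connected component of an automaton lie in an interval of $n$ integers, then it is equivalent to a formula of alternation depth at most $n$.
\end{itemize}

\section{Labelled graphs as frames}
\label{sec:frames}
Both lower bounds need a supply of frames of $\Lg$.
Closing a graph under the rules is not enough, as a rule with a long right-hand side asks for new worlds.
We take these worlds from $\Mon$.

Let $\Gamma$ be a directed graph whose edges are labelled by elements of $\Mon$.
The \emph{value} of a path is the product of its labels, and an empty path has value $1$.
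The frame $F(\Gamma)$ has a world $(m,v)$ for each $m\in\Mon$ and each vertex $v$, and
\[
  (m,v)\,R_a\,(m',v') \quad\text{iff}\quad mz\preceq[a]m' \text{ for the value $z$ of some path from $v$ to $v'$.}
\]

\begin{lemma}
\label{lem:frame}
For non-empty $u$, we have $(m,v)\,R_u\,(m',v')$ iff $mz\preceq[u]m'$ for the value $z$ of some path from $v$ to $v'$.
Moreover, $F(\Gamma)$ is a frame of $\Lg$.
\end{lemma}
\begin{proof}
We use induction on $u$.
For letters, this is the definition.
Let $u=au'$ with $u'$ non-empty.
If $mz\preceq[a]m''$ and $m''z'\preceq[u']m'$, then $mzz'\preceq[a]m''z'\preceq[u]m'$.
This gives the forward implication.
Conversely, if $mz\preceq[u]m'$, then $(m,v)\,R_a\,([u']m',v')$.
Using the empty path and the induction hypothesis, $([u']m',v')\,R_{u'}\,(m',v')$.

The forward implication also holds for $u=\varepsilon$.
Each axiom $\Diamond_uP\to\Diamond_{u'}P$ has $[u]\preceq[u']$ and $u'\neq\varepsilon$, and so $R_u\subseteq R_{u'}$.
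\end{proof}

We identify a vertex $v$ with the world $(1,v)$, and reserve a propositional symbol $B$ which holds exactly at these worlds.
For vertices $v,v'$ and non-empty $u$, the lemma says:
\begin{equation}
\label{eq:base}
  v\,R_u\,v' \quad\text{iff}\quad \text{some path from $v$ to $v'$ has a value } z\preceq[u].
\end{equation}
Taking for $\Gamma$ a single path, we see that $u\Rightarrow a$ iff $\Lg\vdash\Diamond_uP\to\Diamond_aP$.
So the shortcuts and $\Sem$ do not depend on the chosen axioms.

\section{Strictness}
\label{sec:strict}

\begin{proof}[Proof of Item 1 of the Main Theorem]
Suppose $a_0a_1\cdots$ contains no shortcut.
Let $\Gamma$ be the tree $\mathbb{N}^*$, with the edges from depth $i$ to depth $i+1$ labelled by $[a_i]$.
The frame $F(\Gamma)$ is countable.
By~\eqref{eq:base}, the vertices which are $R_{a_i}$-successors of a vertex $t$ of depth $i$ are its children, and possibly $t$ itself.

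For $t$ of depth $i$, let $A_a$ hold at $(m,t)$ iff $a=a_i$, and let $E$ hold at $(m,t)$ iff $i$ is even.
Define $\blacksquare\varphi:=\neg\blacklozenge\neg\varphi$, where
\[
  \blacklozenge\varphi:=\bigvee_{a\in\Lambda}\Big(A_a\land\big((E\land\Diamond_a(B\land\neg E\land\varphi))\lor(\neg E\land\Diamond_a(B\land E\land\varphi))\big)\Big).
\]
At a vertex, $\blacklozenge\varphi$ says that $\varphi$ holds at some child.

Fix $n\geq1$ and an interval $I$ of $n$ natural numbers with odd maximum.
A \emph{tag} is \emph{win}, \emph{lose}, or a pair of a player and a priority in $I$.
Tagging all vertices gives a parity game on the tree, which stops at the first vertex tagged \emph{win} or \emph{lose}, with that outcome for $\exists$.
It also gives a valuation.
At $(m,t)$, the symbol $Y$ says that $t$ is tagged \emph{win}, $O$ says that $\exists$ owns $t$, and $P_j$ says that $t$ has priority $j$.
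Symbols not mentioned so far are false everywhere.
Let
\[
  W_n:=\eta X_{\max I}\cdots\eta X_{\min I}.\;Y\lor\bigvee_{j\in I}\big(P_j\land((O\land\blacklozenge X_j)\lor(\neg O\land\blacksquare X_j))\big),
\]
where $X_j$ is bound by $\mu$ for odd $j$ and by $\nu$ for even $j$.
Then $W_n\in\Sigma^\mu_n$.
On the vertices, this is the usual winning region formula~\cite{ej,walukiewicz}, so it holds at the root iff $\exists$ wins the tree game.

Suppose $W_n$ is equivalent to a $\Pi^\mu_n$-formula over the frames of $\Lg$.
By (A1), $\neg W_n$ is then equivalent over these frames to an automaton $\A$ with priorities in $I$.
The moves in the evaluation game of $\A$ depend only on the frame.
Assign a position $g(t)$ of this game to each vertex $t$, as follows.
The root gets the initial state at the root.
If there are moves from $g(t)$, the children of $t$ enumerate them, with repetitions allowed.
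Otherwise all children of $t$ get $g(t)$.

Now tag the vertices by recursion on their depth.
If the state of $g(t)$ is not a literal, tag $t$ with the owner and priority of $g(t)$, or with the outcome of $g(t)$ if it has no moves.
Suppose $g(t)$ tests a literal at the world $(m,t')$.
If $t$ is not deeper than $t'$, tag $t$ with any player and priority.
If $t$ is deeper than $t'$, the tag of $t'$ is already defined and determines whether the literal is true.
Tag $t$ by \emph{win} or \emph{lose} accordingly.

The tree game is now the unravelled evaluation game of $\A$ on the resulting model, with a finite delay at the literals.
So $W_n$ holds at the root iff $\A$ does, a contradiction.
As $\Pi^\mu_n$ contains $\Sigma^\mu_{n-1}\cup\Pi^\mu_{n-1}$, the hierarchy is strict.
\end{proof}

\section{Collapse}
\label{sec:collapse}
In this section, every infinite word contains a shortcut.
By K\"onig's Lemma, so does every sufficiently long finite word.
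We begin with two lemmas on words.
They are in substance due to~\cite{beh}, and we prove them in the form we need.

\begin{lemma}
\label{lem:return}
\leavevmode
\begin{enumerate}
  \item There is $N$ such that every word of length $N$ has a factor $awa$ with $a\in\Lambda$ and $awa\Rightarrow a$.
  \item Every non-empty word $u$ can be written as $sat$, with $a\in\Lambda$, so that $atu^ksa\Rightarrow a$ for some $k\geq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a left-infinite word $\cdots a_{-2}a_{-1}a_0$.
Write $i\rightsquigarrow j$ if $i<j$ and $a_ia_{i+1}\cdots a_j\Rightarrow a_i$.
This relation is transitive.
We claim that there is an infinite chain $\cdots\rightsquigarrow i_1\rightsquigarrow i_0$.

Suppose not.
Given $j$, start at $j-1$ and go backwards along $\rightsquigarrow$ for as long as possible.
We arrive at some $p(j)<j$ which has no $\rightsquigarrow$-predecessor and satisfies $a_{p(j)}\cdots a_{j-1}\Rightarrow a_{p(j)}$.
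Put $j_k=p^k(0)$.
The word $\cdots a_{j_2}a_{j_1}$ contains a shortcut $a_{j_k}a_{j_{k-1}}\cdots a_{j_l}$, with $k>l\geq1$.
The factor of the original word from $j_k$ to $j_l$ reduces to this shortcut, and so to $a_{j_k}$.
Thus $j_k\rightsquigarrow j_l$, contrary to the choice of $j_l$.
This proves the claim.

Two members of the chain carry the same letter, so the first item follows by K\"onig's Lemma.
For the second item, apply the claim to $\cdots uuu$ and take two members of the chain which are congruent modulo $|u|$ and at least $2|u|$ apart.
\end{proof}

\begin{lemma}
\label{lem:finite}
The monoid $\Mon$ is finite.
\end{lemma}
\begin{proof}
Put $u\sqsubseteq v$ iff $v\Rightarrow u$.
We show that $\sqsubseteq$ is a well-quasi-order.
Take $N$ from Lemma~\ref{lem:return}, and let $U$ be the set of words $awa$ of length at most $N$ with $awa\Rightarrow a$.
Define languages by $K_0(a)=\{a\}$ and $K_{k+1}(a)=a\,J_k(a)^*$, where
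\[
  J_k(a)=\bigcup_{ab_1\cdots b_ra\,\in\, U}K_k(b_1)\cdots K_k(b_r)K_k(a).
\]
By induction, $K_k(a)\subseteq K_{k+1}(a)$, and each word of $K_k(a)$ ends in $a$ and reduces to $a$.
Also, each $y\in J_k(a)$ ends in $a$ and satisfies $ay\Rightarrow a$.
So any factor $y_i$ can be deleted from a word $ay_1\cdots y_m\in aJ_k(a)^*$ by a reduction.
Finite unions and products of well-quasi-ordered languages are well-quasi-ordered.
By Higman's Lemma~\cite{higman} and induction on $k$, each $K_k(a)$ is well-quasi-ordered.

Every word is a product $x_1\cdots x_r$ with $x_i\in K_{N-i}(b_i)$, where $b_1\cdots b_r$ has no factor in $U$, and hence $r<N$.
To see this, use induction on the word.
When a letter $c$ is appended, put $x_{r+1}=b_{r+1}=c$.
If some suffix $b_i\cdots b_{r+1}$ is in $U$, merge $x_i\cdots x_{r+1}$ into a single factor, which lies in $K_{N-i}(b_i)$.
Hence $\Lambda^*$ is well-quasi-ordered.

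A language is regular if it is upward closed under a well-quasi-order compatible with concatenation~\cite{ehr}.
So each language $\{u\mid u\Rightarrow a\}$ is regular.
The congruence defining $\Mon$ is the intersection of their finitely many syntactic congruences.
\end{proof}

Thus $\Sem$ is finite and contains an idempotent.
The members of a nest are distinct by Lemma~\ref{lem:nest}, so $d$ is well defined.

The \emph{word} of a path $q_0\cdots q_l$ in an automaton lists the letters of the modal states among $q_0,\dots,q_{l-1}$.
A \emph{cycle} is a path with $l\geq1$ and $q_l=q_0$; it may repeat states.
Consider a cycle with word $u$ which starts at a modal state $q$ with letter $a$.
We call it \emph{futile} if $ua\Rightarrow a$ and its largest priority is bad for the owner of $q$, that is, odd for a diamond and even for a box.

\begin{lemma}
\label{lem:futile}
In an evaluation game over a frame of $\Lg$, the winner has a winning strategy under which no play traverses a futile cycle starting at one of the winner's states.
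\end{lemma}
\begin{proof}
By duality, suppose the winner is $\exists$.
Let $\exists$ always move to a winning position of least signature.
This move is progressive, so the strategy is winning.

Suppose that a segment $p_0\cdots p_l$ of a play traverses a futile cycle with word $u$ at a state $q$ labelled $\Diamond_a$.
Let $p_{l+1}$ be the next position.
Then $p_1$ and $p_{l+1}$ have the same state, namely the successor of $q$.
The world of $p_0$ is related to the world of $p_{l+1}$ by $R_{ua}\subseteq R_a$.
So $\exists$ could have moved from $p_0$ to $p_{l+1}$, and therefore $\mathrm{sg}(p_1)\leq\mathrm{sg}(p_{l+1})$.
However, all moves from $p_1$ to $p_{l+1}$ are progressive, and the largest priority $k$ of $p_1,\dots,p_l$ is odd.
Hence $\mathrm{sg}(p_{l+1})<_k\mathrm{sg}(p_1)$, a contradiction.
\end{proof}

\begin{proposition}
\label{prop:nofutile}
Over the frames of $\Lg$, every formula is equivalent to a guarded automaton without futile cycles.
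\end{proposition}
\begin{proof}
Start with a guarded automaton $\A$ given by (A2).
Let $\A'$ simulate $\A$ while storing a set of triples $(q,m,k)$.
For each earlier visit to a modal state $q$, it stores the class $m\in\Mon$ of the word of the path followed since that visit, and the largest priority $k$ on that path.
This set is updated deterministically, and it has finitely many possible values by Lemma~\ref{lem:finite}.
It tells us whether a futile cycle has just been completed.
If so, the current state of $\A'$ is made into an empty disjunction or conjunction, with the same owner as in $\A$.
Otherwise, labels and priorities are those of $\A$.

The automaton $\A'$ is guarded.
It has no futile cycle, since the last state of such a cycle would have no successors.
The strategy of Lemma~\ref{lem:futile} is still winning in $\A'$, as it can only meet new dead ends of the opponent.
So $\A$ and $\A'$ are equivalent over the frames of $\Lg$.
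\end{proof}

A \emph{loop} of an automaton is the set of states of some cycle.
Its \emph{parity} is that of its largest priority.
A chain $C_1\subseteq\dots\subseteq C_h$ of loops is \emph{alternating} if consecutive members have different parities.

\begin{proposition}
\label{prop:chains}
In a guarded automaton without futile cycles, alternating chains have length at most $d$.
\end{proposition}
\begin{proof}
Suppose $C_1\subseteq\dots\subseteq C_{d+1}$ is alternating.
Fix a state in $C_1$, and let $\gamma_i$ be a cycle starting there whose set of states is $C_i$.
Choose $\omega\geq1$ such that $x^\omega$ is idempotent for all $x\in\Sem$.
Define cycles
\[
  \pi_1=\gamma_1^\omega \qquad\text{and}\qquad \pi_{i+1}=(\pi_i\gamma_{i+1}\pi_i)^\omega .
\]
The set of states of $\pi_i$ is $C_i$, and its word $u_i$ is non-empty by guardedness.
The elements $e_i=[u_i]$ are idempotent and satisfy $e_{i+1}=e_ie_{i+1}e_i$.
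There is no nest of length $d+1$, so $e_{i+1}\preceq e_i$ for some $i$.

By Lemma~\ref{lem:return}, write $u_i=sat$ with $atu_i^ksa\Rightarrow a$ and $k\geq1$.
Since $[u_{i+1}]\preceq e_i=[u_i^k]$, we also have $atu_{i+1}sa\Rightarrow a$.
Split $\pi_i$ as $\alpha\beta$ at the modal state $q$ which contributes the displayed letter $a$.
The cycles $\beta\pi_i^k\alpha$ and $\beta\pi_{i+1}\alpha$ start at $q$ and have the words $atu_i^ks$ and $atu_{i+1}s$.
Their sets of states are $C_i$ and $C_{i+1}$, which have different parities.
So one of the two cycles is futile, a contradiction.
\end{proof}

\begin{proof}[Proof of Item 2 of the Main Theorem]
Take an automaton given by Proposition~\ref{prop:nofutile}.
We renumber its priorities by the usual argument on chains, which goes back to Wagner~\cite{wagner}.
For a loop $C$, let $h(C)$ be the greatest length of an alternating chain ending in $C$.
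Let $t\geq h(C)$ have the parity of $C$.
We claim that $C$ can be given priorities in $\{t-h(C)+1,\dots,t\}$ without changing the parity of any loop contained in $C$.

We use induction on $|C|$.
Delete the states of largest priority from $C$, and consider the maximal loops $C'$ in what remains.
They are pairwise disjoint.
If $C'$ has the parity of $C$, then $h(C')\leq h(C)$, and we renumber $C'$ using $t$.
Otherwise $h(C')<h(C)$, and we renumber it using $t-1$.
Give priority $t$ to all other states of $C$.
A loop in $C$ either lies in some $C'$ or contains a deleted state, so its parity is preserved.

By Proposition~\ref{prop:chains}, we can thus renumber each strongly connected component within an interval of $d$ integers.
The states seen infinitely often in an infinite play form a loop, so no play changes its winner.
Now apply (A3).
\end{proof}

\section{Separating formulas}
\label{sec:gadgets}
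In this section and the next, $\Mon$ is finite.
Fix a nest $e_1,\dots,e_n$ and non-empty words $u_k$ with $[u_k]=e_k$.

We work with graphs whose edges have \emph{colours} $1,\dots,n$, where colour $k$ stands for the label $e_k$.
Each vertex has one of the \emph{sorts} $\so,\sff,\sr_0,\dots,\sr_n,\sh_1,\dots,\sh_{n+1}$.
We also use the sorts as propositional symbols, true at $(m,v)$ according to the sort of $v$.
Say that $v$ \emph{$k$-reaches} $v'$ if some path from $v$ to $v'$ uses only colours at most $k$.
By Lemma~\ref{lem:nest}, a non-empty path has value $e_\ell$, where $\ell$ is its largest colour.
The same lemma and~\eqref{eq:base} give:
\begin{equation}
\label{eq:reach}
  \text{if $v\neq v'$ and all edges leaving $v$ have colour $k$, then $v\,R_{u_k}\,v'$ iff $v$ $k$-reaches $v'$.}
\end{equation}

\paragraph{Gadgets}
A \emph{$k$-gadget} is a finite graph with an \emph{entry} vertex and two \emph{exits} $x$ and $y$.
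The exits have sort $\sh_{k+1}$ and no outgoing edges.
By recursion on $k\leq n$, we define certain pairs $(G^+,G^-)$ of $k$-gadgets, called \emph{$k$-pairs}.

There is one $0$-pair.
In both of its gadgets all edges have colour $1$, and the entry has sort $\so$ and two successors, of sorts $\sr_0$ and $\sff$.
In $G^+$, the $\sr_0$-vertex has an edge to $x$ and the $\sff$-vertex has an edge to $y$.
In $G^-$, these two targets are exchanged.

Given a $k$-pair $(G^+,G^-)$ with $k<n$, let $\Gamma(G^-)$ be the following infinite graph.
\begin{itemize}
  \item It has \emph{hubs} $c_0,c_1,\dots$ of sort $\sh_{k+1}$, and two new exits $x,y$ of sort $\sh_{k+2}$.
  \item Whenever $i>j$ or $i=j=0$, it has a copy $G_{i,j}$ of $G^-$. The $x$-exit of this copy is identified with $c_i$, and its $y$-exit with $c_j$.
  \item It has edges of colour $k+1$ from $c_i$ to the entry of each $G_{i,j}$, from $c_0$ to $x$, and from $c_i$ to $y$ for each $i>0$.
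\end{itemize}
Choose any $j_0<i_0$.
To obtain $H^+$, keep only the hubs $c_i$ and copies $G_{i,j}$ with $i\leq i_0$, along with the two exits, and add an entry of sort $\sr_{k+1}$ with one edge, of colour $k+1$, to $c_{i_0}$.
To obtain $H^-$ from $H^+$, replace the single copy $G_{i_0,j_0}$ by a copy $G'$ of $G^+$, attached in the same way.
Every pair $(H^+,H^-)$ which arises like this is a $(k+1)$-pair.

By induction, both gadgets of a $k$-pair have the following properties.
\begin{itemize}
  \item[(G1)] Every vertex is reachable from the entry, and all colours are at most $\max(k,1)$. Apart from the exits, only the sorts $\so,\sff,\sr_0,\dots,\sr_k,\sh_1,\dots,\sh_k$ occur. Exactly one vertex, the \emph{mark}, has sort $\sr_k$. For $k\geq1$, the mark is the entry.
  \item[(G2)] The sort of a vertex other than an exit determines the colour of its outgoing edges and the set of sorts of its successors, as in the following table, where $\ell\geq1$.
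\end{itemize}
\[
\begin{array}{c|ccccc}
  \text{sort} & \so & \sr_0,\ \sff & \sr_\ell & \sh_1 & \sh_{\ell+1}\\ \hline
  \text{colour} & 1 & 1 & \ell & 1 & \ell+1\\
  \text{sorts of successors} & \sr_0,\ \sff & \sh_1 & \sh_\ell & \so,\ \sh_2 & \sr_\ell,\ \sh_{\ell+2}
\end{array}
\]
Property (G2) says that $G^+$ and $G^-$ are bisimilar as long as we do not distinguish their two exits.

\paragraph{The formulas}
Write $\boxdot_k\varphi$ for $\Box_{u_k}(B\to\varphi)$, and define
\begin{align*}
  \delta_0(Z)&:=\Diamond_{u_1}(B\land\sh_1\land Z),\\
  \delta_{k+1}(Z)&:=\mu X.\;\boxdot_{k+1}(\sh_{k+2}\to Z)\;\lor\;\boxdot_{k+1}(\sr_k\to\neg\delta_k(\neg X)).
\end{align*}
By induction, $\delta_k(Z)$ is positive in $Z$ and belongs to $\Sigma^\mu_k$.
This recursion is modelled on Kolmogorov's $\mathcal{R}$-transform; see~\cite{gmms} for its relation to parity games.

A copy of a $k$-gadget in a graph $\Gamma$ is \emph{isolated} if every further edge leaving one of its vertices starts at an exit and has a colour greater than $k$.
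We allow the two exits to be identified.

\begin{proposition}
\label{prop:separate}
Let $(G^+,G^-)$ be a $k$-pair with $k\geq1$, and let $Z$ be a set of worlds of $F(\Gamma)$.
\begin{enumerate}
  \item $\delta_k(Z)$ holds at the mark of any isolated copy of $G^+$ whose $x$-exit is in $Z$.
  \item $\delta_k(Z)$ fails at the mark of any isolated copy of $G^-$ whose $y$-exit is not in $Z$.
\end{enumerate}
\end{proposition}
\begin{proof}
We use induction on the level of the pair.
Let $(H^+,H^-)$ be a $(k+1)$-pair built from the $k$-pair $(G^+,G^-)$, where $k\geq0$.
Consider an isolated copy of $H^+$ or $H^-$.
Paths with colours at most $k+1$ which start in this copy stay in it.
For any set $X$ of worlds:
\begin{itemize}
  \item[(a)] in $H^+$, if $c_0,\dots,c_j\in X$, then $\neg\delta_k(\neg X)$ holds at the mark of each $G_{i,j}$;
  \item[(b)] in $H^-$, if $c_{i_0}\notin X$, then $\neg\delta_k(\neg X)$ fails at the mark of $G'$.
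\end{itemize}
For $k\geq1$, both follow from the induction hypothesis, since the edges leaving the hubs have colour $k+1$.
For $k=0$, they follow from~\eqref{eq:reach}: the $\sh_1$-vertices which the mark of $G_{i,j}$ $1$-reaches are $c_0,\dots,c_j$, and the mark of $G'$ has an edge to $c_{i_0}$.
Below, we evaluate $\boxdot_{k+1}$ at the hubs and at the entry using~\eqref{eq:reach}.

Consider $H^+$ with $x\in Z$, and let $X$ be the set defined by $\delta_{k+1}(Z)$.
The only $\sh_{k+2}$-vertex which $c_0$ $(k+1)$-reaches is $x$.
So $c_0\in X$ by the first disjunct.
For $i\geq1$, the $\sr_k$-vertices which $c_i$ $(k+1)$-reaches are marks of copies $G_{i',j}$ with $j<i$.
By (a) and induction on $i$, the second disjunct puts every hub in $X$.
The entry $(k+1)$-reaches the same marks as $c_{i_0}$, so it is in $X$ as well.

Consider $H^-$ with $y\notin Z$, and let $X$ consist of all worlds except $c_{i_0}$ and the entry.
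Each of these two vertices $(k+1)$-reaches both $y$ and the mark of $G'$.
So the first disjunct fails there, and the second fails by (b).
Hence $X$ is a pre-fixed point, and the least fixed point does not contain the entry.
\end{proof}

\section{Finishing the proof of the Main Theorem}
\label{sec:finish}
It remains to show that no $\Pi^\mu_n$-formula can be true on $G^+$ and false on $G^-$ for all $n$-pairs.
One modal move in $F(G)$ may follow a long path of $G$.
We therefore use devices which traverse such a path one edge at a time.

\paragraph{Walkers}
A \emph{$k$-walker} has a finite set $Q$ of states, divided into \emph{terminal}, \emph{main} and \emph{transit} states.
Each main state has a priority in $\{1,\dots,k\}$.
For each state and each sort, the walker specifies an owner and a set of moves.
A move changes the state, and either stays at the current vertex or follows an edge of a specified colour, chosen by the owner.
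We require the following.
\begin{itemize}
  \item Terminal states have no moves.
  \item The owner and the moves of a transit state do not depend on the sort. Any transit state to which it can move has the same owner.
\end{itemize}
One of the two players is designated as the \emph{leader}.

On a graph, a walker defines a game with positions $(q,v)$.
A player who cannot move loses.
A play with infinitely many main states is won by the leader iff the largest priority seen infinitely often is congruent to $k$ modulo $2$.
Any other infinite play eventually stays in the transit states of one player, and that player loses.
This is a parity game: shift the main priorities upwards so that the leader gets the correct parity, and give the transit states of $\exists$ and $\forall$ the priorities $1$ and $0$.

On a graph with exits, play stops as soon as it reaches an exit.
The winner is then given by an \emph{exit condition}, which is a function from $Q\times\{x,y\}$ to the players.

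\begin{proposition}
\label{prop:switch}
For every $k$-walker with $k\leq n$, there is a $k$-pair $(G^+,G^-)$ with the following property.
For every exit condition and every starting state, if the leader wins from the entry of $G^+$, then the leader wins from the entry of $G^-$.
\end{proposition}
\begin{proof}
We use induction on $k$.
A $0$-walker has no main states.
If it starts in a terminal state, there is nothing to prove.
If it starts in a transit state, the owner of that state makes all the moves, and so wins iff some play is won by them.
A play which does not reach an exit exists on both gadgets of the $0$-pair, with the same winner.
In a play which does reach an exit, all earlier states are transit states, which ignore sorts.
Exchanging the $\sr_0$-vertex and the $\sff$-vertex then gives a play on the other gadget with the same final position.
So the two games have the same winner.

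Now let $\W$ be a $(k+1)$-walker with set of states $Q$.
By symmetry, suppose that its leader is $\exists$.

\emph{Choosing the pair.}
For each function $\tau$ from sorts to subsets of $Q$, define a $k$-walker $\W_\tau$ with leader $\forall$ and states $Q\times\{0,\dots,k\}$.
It simulates $\W$ and stores the largest priority among the earlier states of the play, or $0$ if there is none.
However, a state $q$ of priority $k+1$ is now terminal.
At a vertex of sort $s$, it is won by $\exists$ iff $q\in\tau(s)$.
Infinite plays without priority $k+1$ have the same winner in $\W$ and in $\W_\tau$.

Apply the induction hypothesis to the disjoint union of the finitely many $\W_\tau$.
By determinacy, we get a $k$-pair $(G^+,G^-)$ such that, for all $\tau$, exit conditions and starting states,
\begin{equation}
\label{eq:ih}
  \text{if $\exists$ wins $\W_\tau$ from the entry of $G^-$, then $\exists$ wins $\W_\tau$ from the entry of $G^+$.}
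\end{equation}

The \emph{type} of a hub $c_i$ of $\Gamma(G^-)$ is the set of pairs $(U,q)$ such that $\exists$ wins $\W$ from $(q,c_i)$ under the exit condition $U$.
There are finitely many types.
Choose $j_0<i_0$ such that $c_{j_0}$ and $c_{i_0}$ have the same type, and let $(H^+,H^-)$ be the resulting $(k+1)$-pair.
The hubs of $H^+$ reach the same vertices as in $\Gamma(G^-)$, so they keep their types.
Recall that $H^-$ differs from $H^+$ only in having the copy $G'$ of $G^+$ in place of the copy $G_{i_0,j_0}$ of $G^-$.
Each of these copies can be entered only by the edge from $c_{i_0}$ to its entry.
By the \emph{inside} of a copy we mean its vertices other than the exits.

\emph{Forgetting the difference between the exits.}
Fix an exit condition for $H^+$ and $H^-$.
Let $\sigma$ be a positional strategy for $\exists$ on $H^+$ which wins from all of her winning positions.
Let $T$ be the set of states from which she wins at $c_{i_0}$.
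This is also the set of states from which she wins at $c_{j_0}$.

Consider the games of $\W$ on $G^+$ and on $G^-$ in which $\exists$ wins at either exit iff the state is in $T$.
By (G2), having the same state and the same sort is a bisimulation on the positions of these two games.
So there is a single $\tau$ such that, in both games, $\exists$ wins from $(q,v)$ iff $q\in\tau(s)$, where $s$ is the sort of $v$.
Let $\sigma'$ be a strategy for $\exists$ in this game on $G^+$ which wins from all such positions.

If $\exists$ wins on $H^+$ from $(q,v)$, with $v$ inside $G_{i_0,j_0}$, then $\sigma$ can leave that copy only in a state of $T$.
Hence $\sigma$ wins the game just described on $G^-$, and
\begin{equation}
\label{eq:tau}
  q\in\tau(s), \text{ where $s$ is the sort of $v$.}
\end{equation}

\emph{A strategy on $H^-$.}
Suppose $\exists$ wins from the entry of $H^+$ in some state.
Starting from the same state on $H^-$, she follows $\sigma$ whenever the play is not inside $G'$, treating the entry of $G'$ as the entry of $G_{i_0,j_0}$.
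She maintains the invariant that all these positions are winning for her on $H^+$.

Suppose the play enters $G'$ in state $q$.
Then $q$ is winning for $\exists$ at the entry of $G_{i_0,j_0}$.
Define an exit condition $U_q$ for $\W_\tau$ as follows.
A position $((q',\ell),z)$ is won by $\exists$ iff some play following $\sigma$ from $q$ at the entry of $G_{i_0,j_0}$ first leaves the inside of that copy at the exit $z$ in state $q'$, and $\ell$ is the largest priority seen before leaving, or $0$ if there is none.

Under $U_q$, the strategy $\sigma$ wins $\W_\tau$ from the state $(q,0)$ at the entry of $G^-$.
Indeed, a play which meets priority $k+1$ inside the copy is won by~\eqref{eq:tau}.
Any other play either reaches an exit position that is winning under $U_q$, or is a complete play of $\sigma$ on $H^+$.
By~\eqref{eq:ih}, $\exists$ also has a winning strategy $\rho_q$ for $\W_\tau$ on $G^+$, with the same starting state and exit condition.

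Inside $G'$, she follows $\rho_q$ until the play leaves or meets priority $k+1$.
In the latter case the state belongs to $\tau(s)$, where $s$ is the current sort, and she follows $\sigma'$ until the play leaves.
In both cases, the play can leave only at $c_{i_0}$ or $c_{j_0}$ in a state of $T$.
So the invariant is restored.

\emph{This strategy wins.}
Finite plays, and plays which eventually stay inside $G'$, are won by the choice of $\sigma$, $\rho_q$ and $\sigma'$.
Plays which see priority $k+1$ infinitely often are won because $\exists$ is the leader.
Any other play has a tail which starts outside $G'$, never sees priority $k+1$, and leaves $G'$ each time it enters.
In this tail, every passage through $G'$ follows some $\rho_q$.
By the definition of $U_q$, we can replace each passage by a passage through $G_{i_0,j_0}$ which follows $\sigma$ and has the same first state, last position and largest priority.

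As $\sigma$ is positional, the result is a play of $\sigma$ on $H^+$ from a winning position, so $\exists$ wins it.
If one of the two plays has infinitely many main states, then both do, and they have the same largest priority seen infinitely often.
Otherwise, both eventually stay in transit states.
These belong to the same player, since the two plays share infinitely many positions.
In either case $\exists$ wins the play on $H^-$.
\end{proof}

\begin{proof}[Proof of Item 3 of the Main Theorem]
Let $1\leq n\leq d$.
An initial segment of a nest is a nest, so there is one of length $n$.
Treat $Z$ as a propositional symbol.
For an $n$-gadget $G$, let $M(G)$ be the model on $F(G)$ in which $B$ and the sorts have their intended meanings, $Z$ holds exactly at the worlds $(m,x)$, and all other symbols are false.
Its frame is finite, and it is a frame of $\Lg$ by Lemma~\ref{lem:frame}.
By Proposition~\ref{prop:separate}, for every $n$-pair, the $\Sigma^\mu_n$-formula $\delta_n(Z)$ holds at the entry of $M(G^+)$ and fails at the entry of $M(G^-)$.

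Let $\psi\in\Pi^\mu_n$, and let $\A$ be an equivalent automaton given by (A1).
We define an $n$-walker with leader $\exists$, whose position $((q,m),v)$ represents the position $(q,(m,v))$ of $\A$ on $M(G)$.
\begin{itemize}
  \item If $q$ is a literal, then $(q,m)$ is terminal. Away from the exits, the truth of the literal depends only on $m$ and the sort of $v$, and this determines the owner.
  \item Otherwise $(q,m)$ is a main state. It has the owner of $q$, and the priority of $q$ shifted into $\{1,\dots,n\}$.
  \item If $q$ is a disjunction or a conjunction, then $(q,m)$ moves to $(q',m)$ for any successor $q'$ of $q$, staying at the same vertex.
  \item If $q$ is modal with letter $a$ and successor $q'$, then $(q,m)$ moves to a transit state $(q,m)^*$ with the same owner, staying at the same vertex. From $(q,m)^*$, the owner may follow an edge of colour $\ell$ and change to $(q,me_\ell)^*$. The owner may also stay and change to $(q',m')$, for any $m'$ with $m\preceq[a]m'$.
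\end{itemize}
By the definition of $F(G)$, the modal moves of $\A$ correspond exactly to the completed runs through transit states, and a player who never completes such a run loses.
Once the play reaches an exit it stays at that vertex.
The winner from there is determined by the state and by which exit it is, independently of $G$.
We take this as the exit condition.
Then $\psi$ holds at the entry of $M(G)$ iff $\exists$ wins the walker's game from the entry in the state $(q_0,1)$, where $q_0$ is the initial state of $\A$.

By Proposition~\ref{prop:switch}, there is an $n$-pair such that, if $\psi$ holds at the entry of $M(G^+)$, then it holds at the entry of $M(G^-)$.
So $\psi$ is not equivalent to $\delta_n(Z)$ over the finite frames of $\Lg$.
Finally, every formula of alternation depth at most $d-1$ is in $\Pi^\mu_d$, so none of them is equivalent to $\delta_d(Z)$.
\end{proof}

\section{Case studies}
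\label{sec:cases}

\paragraph{Nested transitive relations}
Consider the logic of the Corollary.
A non-empty word reduces to $a$ iff all of its letters are at most $a$.
If $a$ and $b$ are incomparable, then $ababab\cdots$ contains no shortcut, and Item 1 applies.
Suppose instead that $\Lambda=\{1<\dots<n\}$.
Every infinite word has two consecutive letters $a\geq b$, and they form a shortcut.
For non-empty words, $u\preceq v$ iff the largest letter of $u$ is at most the largest letter of $v$.
So $\Sem$ is $\{1,\dots,n\}$ with the operation $\max$ and the usual order, and $d=n$.
This proves the Corollary.

The provability logic $\mathsf{GLP}$, one of the case studies in~\cite{pacheco}, contains the grammar axioms $\Box_iP\to\Box_jP$ and $\Box_iP\to\Box_j\Box_iP$ for $i\leq j$.
On $n$ modalities, these axioms by themselves define $n$ nested transitive relations, in reverse order.
So they already make the hierarchy finite, with depth exactly $n$.
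The explicit fixed points of $\mathsf{GLP}$~\cite{ignatiev} depend on its other axioms.

\paragraph{Fusions and commutation}
Split $\Lambda$ into non-empty parts $\Lambda_0$ and $\Lambda_1$.
Suppose that in each axiom $\Diamond_uP\to\Diamond_vP$, if $u$ has a letter from $\Lambda_i$, then so does $v$.
For $a\in\Lambda_0$ and $b\in\Lambda_1$, the word $ababab\cdots$ contains no shortcut, so the hierarchy is strict.
This covers the fusion of any two grammar logics, and recovers the cases of $\mathsf{K}$, $\mathsf{K4}$ and $\mathsf{S4}$ in~\cite{pacheco}.
It also shows that strictness survives the addition of the axioms $\Diamond_a\Diamond_bP\leftrightarrow\Diamond_b\Diamond_aP$.

\paragraph{One modality}
A unimodal grammar logic has a shortcut iff it proves $\Diamond^kP\to\Diamond P$ for some $k\geq2$.
In that case $\Sem$ is a finite cyclic semigroup, which has a single idempotent, so $d=1$.
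In every other case the hierarchy is strict.
For example, it collapses to depth $1$ under $\Diamond^3P\to\Diamond P$ and is strict under $\Diamond^3P\to\Diamond^2P$.
Frames of the latter logic are $2$-transitive: whatever is reachable in three steps is reachable in at most two.
So the hierarchy is strict over $2$-transitive frames, a case left open in~\cite{lenzi}.

\paragraph{Effectiveness}
Suppose the languages $\{u\mid u\Rightarrow a\}$ are given by finite automata.
Then the shortcuts form a regular language, and we can decide whether some infinite word avoids them.
We can also compute the ordered semigroup $\Sem$, and hence $d$.

In contrast, no algorithm decides strictness from a finite signature and a finite list of axioms.
Given a finite presentation of a group, write it as a semigroup presentation and use each relation as a rule in both directions.
If the group is trivial, then every word of length $2$ is a shortcut, so the hierarchy collapses.
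If every infinite word contains a shortcut, then all group elements are represented by words of bounded length, so the group is finite.
Hence the hierarchy is strict whenever the group is infinite.
By the Adian--Rabin construction~\cite{rabin58}, no algorithm distinguishes presentations of the trivial group from presentations of infinite groups.

\medskip
The upper bound of Item 2 passes to every subclass of frames, but our lower bounds do not.
In particular, they do not cover symmetry or Euclideanness, which can be written as grammar axioms using converse modalities.
These conditions can remove the need for fixed-point operators altogether, as the case of $\mathsf{S5}$ shows.

\begin{problem}
Determine the height of the alternation hierarchy over every grammar logic with converse.
\end{problem}

\end{document}
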